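\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ec}{E_{\mathrm{crit}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Minimax Correlators and Waveforms for Mismatched Detection\\ in Interference of Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known, bounded waveform is to be detected by a single correlator in white Gaussian noise. When present, the waveform is accompanied by IID non-Gaussian interference, and the best correlator depends on the distribution of this interference. We ask how much extra signal amplitude is needed to reach prescribed false-alarm and missed-detection exponents, if the designer knows only that the interference is symmetric and has a cumulant generating function that is finite near the origin. For every bounded correlator that is positively correlated with the waveform, and for every pair of positive exponents, we find the worst-case loss exactly. It is always approached by one of two kinds of interference: binary or impulsive. We then find the minimax correlator. Below an explicit critical value of the missed-detection exponent, it is the inverse hyperbolic tangent of a clipped and scaled copy of the waveform. From the critical value on, a correlator with weights in $\{-1,0,1\}$ is minimax. When the waveform is designed as well, under average and peak power constraints, the minimax waveform is ternary, and we determine its duty cycle and its loss. Finally, for a given waveform, we solve the corresponding problems for symmetric infinitely divisible interference and for zero-mean interference that need not be symmetric.
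\end{abstract}

\section{Introduction}

Correlation detectors are used well outside the Gaussian model in which they are optimal, because they are cheap to build. Their weights can then be adjusted to recover part of the lost performance. This was done for optical receivers in \cite{optical}, and for general signal-induced interference by Merhav \cite{source}. He showed that the weights giving the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents are a non-linear function of the waveform, and that a jointly optimized waveform has very few levels. Marciano and Merhav \cite{MM} extended this theory to non-Gaussian background noise and to detectors that also use the received energy, and they found the jointly optimal waveform to be ternary. In all three works, the designer knows the noise statistics.

A second line of research concerns robustness; see the surveys \cite{KP} and \cite{FZP}. The part closest to our topic is robust matched filtering \cite{Poor}, \cite{VP}, where the worst-case output signal-to-noise ratio is maximized over a set of signals or noise covariances. Clipped filters arise there under mean-absolute distortion of the signal. A second-order criterion, however, is blind to the shape of the distribution of white noise. It always selects the matched filter, and so it cannot see the effect studied in \cite{source}.

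A third relevant idea is the competitive minimax criterion of \cite{FM} and \cite{EM}. It judges a design by the worst-case ratio between its performance and that of a design made with full knowledge of the model.

We apply this idea to the question of how much it is worth, to the designer of a correlator, to know the distribution of the interference. Specifically, consider the model of \cite{source}, with the amplitude $A$ written explicitly:
\begin{align}
\mathcal H_0:&\quad Y_t=N_t, &&t=1,\ldots,n,\\
\mathcal H_1:&\quad Y_t=As_t+Z_t+N_t, &&t=1,\ldots,n.
\end{align}
Here $\{s_t\}$ is a known waveform, $\{N_t\}$ is white Gaussian noise of variance $\sigma^2>0$, and the interference samples $\{Z_t\}$ are independent and identically distributed (IID) and independent of $\{N_t\}$. The detector compares $\sum_tw_tY_t$ with a threshold. The optimal weights depend on the cumulant generating function (CGF) of $Z_t$, and hence on its tails. These are hard to learn, since $Z_t$ is not observed at all until the signal is present.

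We therefore fix the two error exponents and define the \emph{loss} of a correlator as the amplitude it needs, divided by the amplitude needed by the best correlator for the true interference. We take the worst case over all symmetric distributions whose CGF is finite near the origin. For bounded waveforms and weights, the results are as follows.
\begin{enumerate}
\item The worst-case loss of a correlator is the larger of two explicit numbers, which are its limiting losses under binary and under impulsive interference (Theorem \ref{th:loss}). One consequence is the exact supremum of the gain of the optimal correlator of \cite{source} over the matched filter. For the 4-ASK waveform examined numerically there, it is $1.58$ dB.
\item The minimax correlator has a phase transition (Theorem \ref{th:minimax}). For small MD exponents, it is the $\artanh$ of a clipped and scaled copy of the waveform. From an explicit critical exponent on, a ternary correlator is minimax. At all exponents, this multiplication-free correlator has a worst-case loss no larger than that of the matched filter.
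\item If the waveform is also designed, with average power at most $1$ and peak power at most $\kappa$, the minimax waveform is ternary (Theorem \ref{th:joint}). For each MD exponent and all large $\kappa$, its duty cycle is exactly $1/\sqrt\kappa$ and its loss in power is exactly $\sqrt\kappa$.
\item If the interference is also known to be infinitely divisible, a clipped matched filter is minimax at all exponents. If symmetry is weakened to zero mean, an on--off correlator is minimax for non-negative waveforms, and the loss is infinite for waveforms that take both signs (Theorems \ref{th:id} and \ref{th:asym}).
\end{enumerate}

The classical interpolation argument between $L^1$ and $L^\infty$ \cite{Calderon}, \cite{Mityagin} gives an upper bound on the loss, which we use. That bound ignores the fact that we are dealing with CGFs of symmetric distributions, and it is not tight in general. Our main technical step, Lemma \ref{lem:key}, replaces $L^1$ by the norm induced by binary interference at the prescribed exponent, with no loss in the constant.

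Section \ref{sec:prelim} defines the loss and collects some standard tools. Section \ref{sec:given} treats a given waveform, Section \ref{sec:joint} treats the joint design, and Section \ref{sec:other} treats other classes of interference.

\section{Assumptions and Preliminaries}
\label{sec:prelim}

Let $\mathcal Z$ be the class of symmetric random variables (RVs) $Z$ whose CGF, $C(v)=\ln\bE e^{vZ}$, is finite in a neighborhood of the origin. Elsewhere, $C$ may equal $+\infty$. Throughout, we write
\[
b(v)=\ln\cosh v .
\]
Two families in $\mathcal Z$, indexed by $z>0$, will play a special role.

\medskip\noindent
Case 1 (binary). $Z=\pm z$ with equal probabilities, so that $C(v)=b(zv)$.

\medskip\noindent
Case 2 (impulsive). $Z$ is the difference of two independent gamma RVs with scale $z$ and shape $z^{-3}$, so that
\begin{equation}
C(v)=-z^{-3}\ln(1-z^2v^2)\quad\text{for }|v|<1/z,
\end{equation}
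and $C(v)=\infty$ otherwise. For large $z$, this interference consists of rare, large pulses, and its variance is only $2/z$.

\medskip
As in \cite{source}, the sequences $\{s_t\}$ and $\{w_t\}$ are represented by RVs $S$ and $W$, whose joint law is the limiting empirical distribution of the pairs $(s_t,w_t)$. All waveforms and correlators are bounded RVs, not identically zero, on a non-atomic probability space. Non-atomicity merely allows time-sharing. We write $\ip WS=\bE\{WS\}$ and denote the $L^p$ norm by $\|\cdot\|_p$. A correlator for $S$ is required to satisfy $\ip WS>0$.

Fix a target FA exponent $E_0>0$ and a target MD exponent $E>0$. With threshold $\theta n$, the FA exponent is $\theta^2/(2\sigma^2\|W\|_2^2)$. We therefore set $\theta=\sigma\sqrt{2E_0}\,\|W\|_2$, which does not depend on $Z$. The MD exponent is given by the Chernoff formula of \cite{source},
\begin{equation}
\label{emd}
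E_{\rm MD}=\sup_{\lambda\ge0}\big\{\lambda(A\ip WS-\theta)-\bE K(\lambda W)\big\},
\qquad K(v)=C(v)+\frac{\sigma^2v^2}{2},
\end{equation}
which we adopt as a definition. For periodic sequences, it is the exact decay rate, by Cram\'er's theorem.

For a non-negative convex function $f$ with $f(0)=0$, define the \emph{margin}
\begin{equation}
\label{margin}
M_f(W)=\inf_{\lambda>0}\frac{E+\bE f(\lambda W)}{\lambda}.
\end{equation}
It is positively homogeneous in $W$, and for $f(v)=v^2/2$ it equals $\sqrt{2E}\,\|W\|_2$. By (\ref{emd}), $E_{\rm MD}>E$ if and only if $A$ exceeds
\begin{equation}
A_Z(W,S)=\frac{D_Z(W)}{\ip WS},\qquad D_Z(W)=\sigma\sqrt{2E_0}\,\|W\|_2+M_K(W).
\end{equation}
The \emph{worst-case loss} of $W$ and the \emph{minimax loss} are
\begin{equation}
\label{defloss}
L(W)=\sup_{Z\in\mathcal Z}\frac{A_Z(W,S)}{\inf_VA_Z(V,S)},\qquad L^*=\inf_WL(W),
\end{equation}
where $V$ and $W$ range over the correlators for $S$. The loss in decibels is $20\log_{10}L$.

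\medskip\noindent
{\em Comment 1.} The benchmark in (\ref{defloss}) is the best correlator for the true $Z$, not the likelihood ratio test. Thus $L$ measures only the cost of not knowing the distribution. The distribution of $Z$ is held fixed as $A$ varies. $\Box$

\medskip
We need three standard tools. The first is that $M_f\le M_{f+g}\le M_f+M_g$; see \cite{Pinelis}. For the second inequality, given $\lambda_1,\lambda_2>0$, take $1/\lambda=1/\lambda_1+1/\lambda_2$ and note that $f(\lambda w)/\lambda$ and $g(\lambda w)/\lambda$ are non-decreasing in $\lambda$. Consequently,
\begin{equation}
\label{sandwich}
M_C(W)\le D_Z(W)\le M_C(W)+\sigma\big(\sqrt{2E_0}+\sqrt{2E}\big)\|W\|_2 .
\end{equation}

The second tool is Jensen's inequality in the following form. Let $S,W,V\ge0$ with $\|W\|_\infty\|S\|_1\le1$, and let $f:[0,\infty)\to[0,\infty]$ be convex with $f(0)=0$. For $0\le w\le\|W\|_\infty$, the measure with density $wS$ has total mass at most one. Placing the missing mass at $V=0$ gives
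\begin{equation}
\label{jensen}
f\big(\ip SV\,W\big)\le\ip S{f(V)}\,W\quad\text{almost surely.}
\end{equation}
If also $\|W\|_1\|S\|_\infty\le1$, the right-hand side has expectation at most $\bE f(V)$. Applying this to $\lambda V$ and rescaling $W$, we find that for all $S,W,V\ge0$,
\begin{equation}
\label{classical}
M_f(W)\ip SV\le\Lambda_\infty(W,S)\,M_f(V),\qquad
\Lambda_\infty(W,S)=\max\big\{\|W\|_\infty\|S\|_1,\ \|W\|_1\|S\|_\infty\big\}.
\end{equation}
This is a rank-one instance of the interpolation theorem of \cite{Calderon} and \cite{Mityagin}.

The third tool is Orlicz duality \cite{RR} for $b$. The convex conjugate of $b$ is
\begin{equation}
\label{series}
I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad|x|\le1,
\end{equation}
with $I(x)=\infty$ for $|x|>1$. Note that $I(1)=\ln2$. Young's inequality states that $xv\le I(x)+b(v)$, with equality if and only if $x=\tanh v$. Define
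\begin{equation}
R(W)=M_b(W),\qquad R^*(S)=\min\{r>0:\ \bE I(S/r)\le E\}.
\end{equation}
Both depend on $E$. The function $r\mapsto\bE I(S/r)$ is infinite below $\|S\|_\infty$, and is continuous and strictly decreasing from there on. Hence either $R^*(S)=\|S\|_\infty$ or $\bE I(S/R^*(S))=E$.

\begin{lemma}
\label{lem:dual}
\begin{enumerate}
\item[(i)] $R(W)\le\|W\|_1$. If $[E+\bE b(\lambda W)]/\lambda$ is given the value $\|W\|_1$ at $\lambda=\infty$, then it attains its infimum on $(0,\infty]$.
\item[(ii)] $\ip SU\le R^*(S)R(U)$ for every integrable $U$. The constant $R^*(S)$ is the best possible, even for bounded $U$.
\item[(iii)] Let $\|X\|_\infty<1$ and $\bE I(X)=E$. A bounded $W\ne0$ satisfies $R(W)=\ip WX$ if and only if it is a positive multiple of $\artanh X$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.}
(i) The ratio is continuous in $\lambda$ and tends to infinity as $\lambda\to0$. It tends to $\|W\|_1$ as $\lambda\to\infty$, because $|v|-\ln2\le b(v)\le|v|$.

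(ii) Put $r=R^*(S)$. Young's inequality gives $\lambda\ip SU/r\le E+\bE b(\lambda U)$ for all $\lambda>0$, which is the stated bound. If $r=\|S\|_\infty$, sharpness follows from (i). Otherwise $\bE I(S/r)=E$. For $0<t<1$, the bounded RV $U_t=\artanh(tS/r)$ satisfies
\[
R(U_t)\le E+\bE b(U_t)=E-\bE I(tS/r)+\frac tr\ip S{U_t}.
\]
As $t\uparrow1$, we have $\bE I(tS/r)\to E$, while $\ip S{U_t}$ is positive and increasing. Thus $\ip S{U_t}/R(U_t)\to r$.

(iii) For $W=\artanh X$, we have $\ip WX\le R(W)\le E+\bE b(W)=\ip WX$. Conversely, if $R(W)=\ip WX$, then $R(W)<\|W\|_1$, so the minimizing $\lambda$ is finite. For this $\lambda$, $\bE\{I(X)+b(\lambda W)-\lambda WX\}=0$, and hence $X=\tanh(\lambda W)$. $\Box$

\medskip
Finally, let $J(y)=\max\{x\in[0,1]:I(x)\le y\}$. For an event $G$ of probability $p>0$,
\begin{equation}
\label{indicator}
R(1_G)=\inf_{\lambda>0}\frac{E+p\,b(\lambda)}\lambda=p\,J(E/p).
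\end{equation}
This follows from part (iii) if $E<p\ln2$. Otherwise, it follows from part (i) and $b(\lambda)\ge\lambda-\ln2$.

\section{Minimax Correlator for a Given Signal}
\label{sec:given}

We first evaluate the supremum over $\mathcal Z$ in (\ref{defloss}). Define
\begin{equation}
\Lambda(W,S)=\max\big\{\|W\|_\infty\|S\|_1,\ R(W)R^*(S)\big\}.
\end{equation}

\begin{theorem}
\label{th:loss}
For all $E_0,E>0$ and all bounded $S$ and $W$ with $\ip WS>0$,
\begin{equation}
\label{formula}
L(W)=\frac{\Lambda(W,S)}{\ip WS}.
\end{equation}
The first term of $\Lambda$ corresponds to the limit $z\to\infty$ in Case 2, and the second to the same limit in Case 1. Moreover, $L(W)$ is non-decreasing in $E$.
\end{theorem}

In words, a correlator that does well against binary and impulsive interference does at least as well against every member of $\mathcal Z$. The worst-case loss depends neither on $\sigma$ nor on $E_0$. By the last assertion, a guarantee obtained for one value of $E$ also holds for all smaller values.

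The proof has two ingredients. The first says that every symmetric CGF is the binary CGF composed with a convex function. For $k=1$, this is closely related to the classical convexity criterion for quasi-arithmetic means \cite[Section 3.16]{HLP}. We will need it for all real $k\ge1$.

\begin{lemma}
\label{lem:rho}
Let $F$ be the CGF of a non-degenerate $X\in\mathcal Z$, and let $k\ge1$ be real. Then $\rho=\arcosh(e^{kF})$ is a convex function from $[0,\infty)$ to $[0,\infty]$, with $\rho(0)=0$ and $b(\rho(v))=kF(v)$.
\end{lemma}

\noindent{\em Proof.}
Let $v>0$ be interior to the set where $F$ is finite, and put $g(v)=e^{F(v)}=\bE\cosh(vX)>1$. By the Cauchy--Schwarz and Jensen inequalities,
\[
(g')^2\le\bE\{X^2\cosh(vX)\}\cdot\bE\frac{\sinh^2(vX)}{\cosh(vX)}
=g''\Big(g-\bE\frac1{\cosh(vX)}\Big)\le g''\Big(g-\frac1g\Big).
\]
Since $F'=g'/g$ and $F''=g''/g-(F')^2$, this says that $(F')^2\le(g^2-1)F''$. As $k(g^2-1)\le g^{2k}-1=\sinh^2\rho$, we obtain $(kF')^2\le kF''\sinh^2\rho$. Differentiating $kF=b(\rho)$ twice now gives
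\[
\rho''\tanh\rho=kF''-\frac{(kF')^2}{\sinh^2\rho}\ge0 .
\]
The function $\rho$ is non-decreasing and continuous at $0$, and it is left-continuous by monotone convergence. Convexity therefore extends to all of $[0,\infty)$. $\Box$

\medskip
The second ingredient is the following comparison of margins.

\begin{lemma}
\label{lem:key}
Let $f=aF$, where $a\ge1$ and $F$ is the CGF of a non-degenerate member of $\mathcal Z$. Then, for all bounded, non-zero $S$, $W$ and $V$,
\begin{equation}
\label{key}
M_f(W)\ip SV\le\Lambda(W,S)\,M_f(V).
\end{equation}
\end{lemma}

The difficulty is that $R(W)$ determines $\bE b(\lambda W)$ only at the minimizing value of $\lambda$. We use the free parameter $k$ of Lemma \ref{lem:rho} to arrive at exactly that value.

\medskip\noindent{\em Proof.}
Passing to absolute values and scaling $W$, we may assume that $S,W,V\ge0$ and $\Lambda(W,S)=1$. It suffices to prove that
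\begin{equation}
\label{goal}
M_f(uW)\le E+\bE f(V),\qquad\text{where }u=\ip SV .
\end{equation}
Indeed, (\ref{key}) follows by applying (\ref{goal}) to $\lambda V$, dividing by $\lambda$, and minimizing. We may assume that $u>0$ and $\bE f(V)<\infty$.

For $k\ge1$, let
\[
\rho_k=\arcosh(e^{kf}),\qquad U_k=\rho_k(V),\qquad u_k=\ip S{U_k}.
\]
Then $b(U_k)=kf(V)$, and so $kf(V)\le U_k\le kf(V)+\ln2$. Also, $\ip S{f(V)}>0$, because $u>0$ and $f$ vanishes only at the origin. Hence $u_k$ is finite and positive, is continuous in $k$ by dominated convergence, and tends to infinity with $k$.

By Lemma \ref{lem:rho}, $\rho_k$ is convex. Since $\|W\|_\infty\|S\|_1\le1$, eq.\ (\ref{jensen}) gives
\begin{equation}
\label{one}
\rho_k(uW)\le u_kW .
\end{equation}
Since $R(W)R^*(S)\le1$, Lemma \ref{lem:dual}(ii) gives
\begin{equation}
\label{two}
u_kR(W)\le R(U_k)\le E+\bE b(U_k)=E+k\,\bE f(V).
\end{equation}
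Let $\lambda_0\in(0,\infty]$ attain $R(W)$, as in Lemma \ref{lem:dual}(i). There are three possibilities.

\smallskip\noindent
1.~$\lambda_0\le u_1$. Put $t=\lambda_0/u_1\le1$. By convexity and (\ref{one}), $\rho_1(tuW)\le tu_1W=\lambda_0W$, so $f(tuW)\le b(\lambda_0W)$. Therefore
\[
M_f(uW)\le\frac{E+\bE f(tuW)}t\le u_1\cdot\frac{E+\bE b(\lambda_0W)}{\lambda_0}=u_1R(W),
\]
and (\ref{goal}) follows from (\ref{two}) with $k=1$.

\smallskip\noindent
2.~$u_1<\lambda_0<\infty$. Choose $k>1$ such that $u_k=\lambda_0$. By (\ref{one}) and (\ref{two}),
\[
E+k\,\bE f(uW)\le E+\bE b(\lambda_0W)=u_kR(W)\le E+k\,\bE f(V).
\]
Thus $\bE f(uW)\le\bE f(V)$, and (\ref{goal}) follows by taking $\lambda=1$ in (\ref{margin}).

\smallskip\noindent
3.~$\lambda_0=\infty$. Now $R(W)=\|W\|_1$. For every $k\ge1$,
\[
k\,\bE f(uW)\le\bE b(u_kW)\le u_k\|W\|_1\le E+k\,\bE f(V).
\]
Dividing by $k$ and letting $k\to\infty$, we again get $\bE f(uW)\le\bE f(V)$. $\Box$

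\medskip\noindent{\em Proof of Theorem \ref{th:loss}.}
We show that for all bounded, non-zero $S$ and $W$, whatever the sign of $\ip WS$,
\begin{equation}
\label{identity}
\sup_{Z\in\mathcal Z}\ \sup_V\ \frac{D_Z(W)\ip SV}{D_Z(V)}=\Lambda(W,S).
\end{equation}
Eq.\ (\ref{formula}) follows upon division by $\ip WS$.

The function $K$ is the CGF of $Z+N$, which is a non-degenerate member of $\mathcal Z$. Apply Lemma \ref{lem:key} once with $f=K$ and once with $f(v)=v^2/2$. A positive combination of the two inequalities gives $D_Z(W)\ip SV\le\Lambda(W,S)D_Z(V)$, which is the upper bound in (\ref{identity}).

For the lower bound, consider first Case 1, where $M_C=zR$. By (\ref{sandwich}), $D_Z(V)/z\to R(V)$ as $z\to\infty$, for every fixed $V$. The left-hand side of (\ref{identity}) is therefore at least $\sup_VR(W)\ip SV/R(V)$, which equals $R(W)R^*(S)$ by Lemma \ref{lem:dual}(ii).

In Case 2, $\bE C(\lambda V)$ is finite only if $\lambda z\|V\|_\infty\le1$. This fact and the choice $\lambda=t/(z\|V\|_\infty)$ give
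\[
E\,\|V\|_\infty\le\frac{M_C(V)}z\le\frac{E-z^{-3}\ln(1-t^2)}t\,\|V\|_\infty,\qquad0<t<1 .
\]
Hence $D_Z(V)/z\to E\,\|V\|_\infty$ for every fixed $V$. Taking $V=\sgn S$ shows that the left-hand side of (\ref{identity}) is at least $\|W\|_\infty\|S\|_1$.

For monotonicity, let $a\ge1$, and let $R_a$ and $R_a^*$ denote $R$ and $R^*$ with $E/a$ in place of $E$. Then $R_a=M_{ab}/a$. Lemma \ref{lem:key} with $f=ab$, followed by a supremum over $V$, gives $R_a(W)R_a^*(S)\le\Lambda(W,S)$. $\Box$

\medskip\noindent
{\bf The matched filter and a ternary correlator.}
Let
\begin{equation}
m=\frac{\|S\|_1}{\|S\|_\infty},\qquad q=\max\big\{c:\ \Pr\{|S|\ge c\}\ge m\big\}.
\end{equation}
Then $q>0$. This is clear if $\Pr\{S\ne0\}>m$, and otherwise $|S|\in\{0,\|S\|_\infty\}$ and $q=\|S\|_\infty$. Choose an event $G$ of probability $m$ such that $\{|S|>q\}\subseteq G\subseteq\{|S|\ge q\}$, and define
\begin{equation}
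T=\sgn(S)\,1_G .
\end{equation}
This correlator adds or subtracts the fraction $m$ of the samples where the waveform is strongest, and it discards the rest.

\begin{corollary}
\label{cor}
For every bounded $S\ne0$ and all $E_0,E>0$,
\begin{equation}
L(S)=\frac{\|S\|_1\|S\|_\infty}{\|S\|_2^2},\qquad L(T)=\frac{\|S\|_1}{\ip TS}\le L(S).
\end{equation}
The inequality is strict unless $|S|$ takes at most two non-zero values.
\end{corollary}

\noindent{\em Proof.}
Eq.\ (\ref{classical}) with $f=b$ and Lemma \ref{lem:dual}(ii) give $R(W)R^*(S)\le\Lambda_\infty(W,S)$. For $W=S$ and for $W=T$, the two terms of $\Lambda_\infty$ are equal, so $\Lambda(W,S)=\|W\|_\infty\|S\|_1$. This proves both formulas. Next,
\[
\ip TS-\frac{\|S\|_2^2}{\|S\|_\infty}=\bE\Big\{\Big(1_G-\frac{|S|}{\|S\|_\infty}\Big)(|S|-q)\Big\}.
\]
The integrand is non-negative, and it vanishes only where $|S|\in\{0,q,\|S\|_\infty\}$. $\Box$

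\medskip
The number $L(S)$ is the largest amplitude gain that the optimal correlator of \cite{source} can offer over the matched filter. The numerical examples there show a large gain for binary interference and a small one for Laplacian interference. Nevertheless, the supremum is always approached in Case 2, by interference with exponential tails and vanishing variance.

\medskip\noindent
{\bf The minimax correlator.}
For $0<c\le\|S\|_\infty$, define the clipped waveform and two associated quantities,
\begin{equation}
S_c=\sgn(S)\min\{|S|,c\},\qquad r_c=R^*(S_c),\qquad\phi(c)=\bE I(S_c/c).
\end{equation}
The function $\phi$ is continuous and non-increasing. If $\phi(c)\le E$, then $r_c=c$. If $\phi(c)>E$, then $r_c$ is the unique solution $r>c$ of $\bE I(S_c/r)=E$. The \emph{critical exponent} is
\begin{equation}
\Ec=\phi(q)\in(0,\ln2].
\end{equation}

\begin{theorem}
\label{th:minimax}
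For every bounded $S\ne0$ and all $E_0,E>0$,
\begin{equation}
\label{value}
\frac1{L^*}=\min_{0<c\le\|S\|_\infty}\Phi(c),\qquad
\Phi(c)=\frac{\|S-S_c\|_1}{\|S\|_1}+\frac{r_c}{R^*(S)} .
\end{equation}
\begin{enumerate}
\item If $E\ge\Ec$, then the ternary correlator $T$ is minimax.
\item If $E<\Ec$, then there is a level $c$, with $\phi(c)>E$, for which the correlator
\begin{equation}
W_c=\artanh(S_c/r_c)
\end{equation}
satisfies
\begin{equation}
\label{equalizer}
\|W_c\|_\infty\|S\|_1=R(W_c)R^*(S).
\end{equation}
Up to a positive factor, this is the only minimax correlator. Its magnitude $|W_c|$ takes more than one non-zero value whenever $|S|$ does.
\end{enumerate}
\end{theorem}

The form of $W_c$ reflects the two extreme cases. The function $\artanh$ is the best response to strong binary interference, and clipping the weights protects against impulses. Eq.\ (\ref{equalizer}) sets the clipping level so that the two losses are equal. Since $R(W_c)=\ip{W_c}{S_c}/r_c$ by Lemma \ref{lem:dual}(iii), the design requires only the solution of scalar equations.

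\medskip\noindent{\em Proof of Theorem \ref{th:minimax}.}
For every $W$ and $c$, Lemma \ref{lem:dual}(ii) gives
\begin{equation}
\label{chain}
\ip WS=\ip W{S-S_c}+\ip W{S_c}\le\|W\|_\infty\|S-S_c\|_1+R(W)\,r_c\le\Lambda(W,S)\,\Phi(c).
\end{equation}
Thus $L(W)\ge1/\Phi(c)$, and it suffices to find one pair $(W,c)$ that gives equality. Since signs can be absorbed in $W$, we assume that $S\ge0$.

Suppose that $E\ge\Ec$. Then $r_q=q$ and $R^*(S)=\|S\|_\infty$, so
\[
\Phi(q)=\frac{\|S-S_q\|_1+qm}{\|S\|_1}=\frac{\ip TS}{\|S\|_1}=\frac1{L(T)} .
\]
This proves part 1.

Suppose now that $E<\Ec$. The set $\mathcal C=\{c:\phi(c)>E\}$ is an interval containing $(0,q]$. On this interval $r_c$ is continuous, because $\bE I(S_c/r)$ is jointly continuous and strictly decreasing in $r$. By Lemma \ref{lem:dual}(iii),
\begin{equation}
\label{psi}
\psi(c):=\frac{R(W_c)}{\|W_c\|_\infty}=\bE\Big\{\frac{S_c}{r_c}\cdot\frac{\artanh(S_c/r_c)}{\artanh(c/r_c)}\Big\}.
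\end{equation}
The integrand lies in $[0,1]$, so $\psi$ is continuous on $\mathcal C$. Eq.\ (\ref{equalizer}) reads $\psi(c)=\gamma$, where $\gamma=\|S\|_1/R^*(S)$. We examine the two ends of $\mathcal C$.

For the lower end, let $p=\Pr\{S>0\}$ and $x=J(E/p)$. Since $E<\phi(q)\le p\ln2$, we have $0<x<1$. If $S$ is constant on $\{S>0\}$, then $\psi\equiv px=\gamma$, and every $c$ solves (\ref{equalizer}). Otherwise, strict convexity of $I$ gives
\[
E\ge\bE I\big(S/R^*(S)\big)>p\,I(\gamma/p),
\]
so $\gamma<px$. As $c\downarrow0$, we have $S_c/c\to1_{\{S>0\}}$. Every limit point $y$ of $c/r_c$ therefore satisfies $pI(y)=E$. Hence $c/r_c\to x$ and $\psi(c)\to px>\gamma$.

For the upper end, suppose first that $\|S\|_\infty\in\mathcal C$. Then (\ref{psi}) gives $\psi(\|S\|_\infty)\le\gamma$. Otherwise $\mathcal C=(0,c_0)$, where $c_0>q$ and $\phi(c_0)=E$. In that case $R^*(S)=\|S\|_\infty$, so $\gamma=m$. As $c\uparrow c_0$, every limit point $y$ of $c/r_c$ satisfies $\bE I(yS_{c_0}/c_0)=E$, and thus $y=1$. The integrand in (\ref{psi}) then tends to $1_{\{S\ge c_0\}}$. Hence $\psi(c)\to\Pr\{S\ge c_0\}$, which is less than $m$ by the definition of $q$.

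By the intermediate value theorem, (\ref{equalizer}) has a solution $c\in\mathcal C$. For this $c$ and $W=W_c$, the first inequality in (\ref{chain}) is an equality, because $W_c=\|W_c\|_\infty$ on $\{S>c\}$ and $\ip{W_c}{S_c}=R(W_c)r_c$. The second is an equality by (\ref{equalizer}). Thus $W_c$ is minimax.

Any other minimax $W$ also gives equality in (\ref{chain}) for this $c$. Hence $R(W)=\ip W{S_c/r_c}$, and Lemma \ref{lem:dual}(iii) shows that $W$ is a positive multiple of $W_c$. Finally, if $W_c$ is constant on $\{S>0\}$, then $\gamma=\psi(c)=px$ by (\ref{indicator}). As shown above, this forces $S$ to be constant on $\{S>0\}$. $\Box$

\medskip\noindent
{\em Comment 2.} For small MD exponents, (\ref{value}) simplifies to
\begin{equation}
\label{smallE}
\lim_{E\downarrow0}\frac1{L^*}=\inf_{0<c\le\|S\|_\infty}\Big\{\frac{\|S-S_c\|_1}{\|S\|_1}+\frac{\|S_c\|_2}{\|S\|_2}\Big\}.
\end{equation}
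To see this, note from (\ref{series}) that $x^2\le2I(x)\le x^2(1+x^2)$ on $[-1,1]$. If $E<\phi(\|S\|_\infty)$, then $\bE I(S_c/r_c)=E$ for every $c$, and so
\[
1\le\frac{2Er_c^2}{\|S_c\|_2^2}\le1+\frac{c^2}{r_c^2}\le1+\frac{2Ec^2}{\|S_c\|_2^2}\le1+\frac{2E\,\|S\|_\infty^2}{\|S\|_2^2}.
\]
Thus $r_c/R^*(S)\to\|S_c\|_2/\|S\|_2$ uniformly in $c$. The infimum in (\ref{smallE}) is evaluated in Theorem \ref{th:id} below. It equals $\ip{S_c}S/(c\|S\|_1)$, where $c$ solves $c\|S\|_1=\|S_c\|_2\|S\|_2$. $\Box$

\medskip\noindent
{\em Example 1.} For 4-ASK, $|S|$ equals $1$ or $3$ with equal probabilities. Here $m=2/3$, $q=1$, $\Ec=\ln2$, and $L(S)=L(T)=6/5$. As $E\downarrow0$, Comment 2 gives $c=\sqrt{5/3}$ and $L^*\to4c/(1+3c)$. $\Box$

\medskip\noindent
{\em Example 2.} For a triangular wave, $S$ is uniform on $[-1,1]$. Here $m=q=1/2$, $\Ec=\ln2-1/4$, $L(S)=3/2$, and $L(T)=4/3$. As $E\downarrow0$, we get $c=3/8$ and $L^*\to64/61$. $\Box$

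\medskip\noindent
{\em Example 3.} For a sinusoid, $S$ is the cosine of a uniform phase. Here $m=2/\pi$ and $q=\cos1$, so $T$ keeps the samples that lie within one radian of a crest or a trough. We get $L(S)=4/\pi$ and $L(T)=1/\sin1$. As $E\downarrow0$, a numerical solution gives $c\approx0.437$ and a limiting loss of about $1.034$. $\Box$

\medskip
The table lists these worst-case losses in decibels. As $E$ grows, the minimax loss rises from the value in the middle column to the value in the last one.
\begin{center}
\begin{tabular}{lccc}
\hline
Waveform & Matched filter (any $E$) & Minimax ($E\downarrow0$) & Minimax ($E\ge\Ec$)\\
\hline
4-ASK & 1.58 & 0.50 & 1.58\\
Triangular & 3.52 & 0.42 & 2.50\\
Sinusoid & 2.10 & 0.29 & 1.50\\
\hline
\end{tabular}
\end{center}

\section{Joint Minimax Design of the Correlator and the Signal}
\label{sec:joint}

When the interference is known, the best waveform has a constant envelope for some distributions and concentrates all its energy in one sample for others \cite{source}. We now find the best compromise when it is unknown. For $\kappa\ge1$, let
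\[
\mathcal S_\kappa=\{S\ne0:\ \|S\|_2^2\le1,\ \|S\|_\infty^2\le\kappa\}.
\]
The informed competitor may now choose its waveform too. For $S\in\mathcal S_\kappa$, the loss becomes
\begin{equation}
L_\kappa(W,S)=\sup_{Z\in\mathcal Z}\frac{A_Z(W,S)}{\inf_{S'\in\mathcal S_\kappa}\inf_VA_Z(V,S')}
=\frac{\sup_{S'\in\mathcal S_\kappa}\Lambda(W,S')}{\ip WS},
\end{equation}
where the second equality follows from (\ref{identity}).

We maximize the two terms of $\Lambda$ separately. The maximum of $\|S'\|_1$ over $\mathcal S_\kappa$ is $1$. For the second term, (\ref{series}) shows that
\begin{equation}
\label{quad}
I(tx)\le t^2I(x),\qquad|t|\le1,\ |x|\le1 .
\end{equation}
With $x=J(\kappa E)$, every $S'\in\mathcal S_\kappa$ therefore satisfies $\bE I(xS'/\sqrt\kappa)\le I(x)/\kappa\le E$. Hence $R^*(S')\le\sqrt\kappa/J(\kappa E)$. Equality holds if $S'=\sqrt\kappa$ on an event of probability $1/\kappa$ and $S'=0$ elsewhere. Thus
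\begin{equation}
\label{jointloss}
L_\kappa(W,S)=\frac1{\ip WS}\max\Big\{\|W\|_\infty,\ \frac{\sqrt\kappa}{J(\kappa E)}\,R(W)\Big\}.
\end{equation}

Next, let $h(p)=pJ(E/p)$ for $0<p\le1$. This function is continuous. It is strictly increasing, because $I(x)/x$ is strictly increasing on $(0,1]$ and so $J(y)/y$ is strictly decreasing. Also,
\[
h(1/\kappa)=\frac{J(\kappa E)}\kappa\le\frac{J(\kappa E)}{\sqrt\kappa}\le J(E)=h(1),
\]
where the second inequality follows from (\ref{quad}). There is consequently a unique $d\in[1/\kappa,1]$ such that
\begin{equation}
\label{duty}
d\,J(E/d)=\frac{J(\kappa E)}{\sqrt\kappa}.
\end{equation}

To minimize (\ref{jointloss}), scale $W$ so that the maximum there equals $1$. Then $|W|\le1$ and $R(W)\le h(d)$. Since $\tanh(v)/v$ is strictly decreasing for $v>0$, the function $b(\sqrt{\cdot}\,)$ is strictly concave. For $\lambda>0$, it follows that
\begin{equation}
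\label{concave}
b(\lambda W)\ge W^2b(\lambda),\qquad\text{with equality only where }|W|\in\{0,1\}.
\end{equation}
This is the chord bound used for the concave case in \cite{source}. Together with (\ref{indicator}), it gives $R(W)\ge h(\|W\|_2^2)$. Hence $\|W\|_2^2\le d$, and so $\ip WS\le\sqrt d$. We have shown that $L_\kappa(W,S)\ge1/\sqrt d$.

Equality holds if $|W|$ is the indicator of an event of probability $d$ and $S=W/\sqrt d$. This $S$ belongs to $\mathcal S_\kappa$, since $d\ge1/\kappa$.

Conversely, equality forces $\|W\|_2^2=d$, $S=W/\sqrt d$ and $R(W)=h(d)$. Let $\lambda_0$ attain $R(W)$. If $\lambda_0<\infty$, then $E+\bE b(\lambda_0W)=\lambda_0h(d)\le E+d\,b(\lambda_0)$, so (\ref{concave}) holds with equality almost surely. If $\lambda_0=\infty$, then $\|W\|_1=h(d)\le d=\|W\|_2^2$. In both cases, $|W|\in\{0,1\}$.

Finally, if $E\sqrt\kappa\ge\ln2$, then $J(E\sqrt\kappa)=J(\kappa E)=1$, and $d=1/\sqrt\kappa$ solves (\ref{duty}). We have proved the following result.

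\begin{theorem}
\label{th:joint}
Let $E_0,E>0$ and $\kappa\ge1$, and let $d\in[1/\kappa,1]$ solve (\ref{duty}). Then the minimum of $L_\kappa(W,S)$, over $S\in\mathcal S_\kappa$ and bounded correlators $W$, is $1/\sqrt d$.
\begin{enumerate}
\item The minimum is attained if and only if $|S|=1/\sqrt d$ with probability $d$, $S=0$ otherwise, and $W$ is a positive multiple of $S$.
\item If $\kappa\ge(\ln2/E)^2$, then $d=1/\sqrt\kappa$ and the minimax loss is $\kappa^{1/4}$.
\end{enumerate}
\end{theorem}

Thus the minimax loss in power is exactly the reciprocal of the minimax duty cycle. Ternary waveforms also arise when the distributions are known \cite{MM}, with a duty cycle that is tuned to them. Here the duty cycle depends only on $E$ and $\kappa$.

\medskip\noindent
{\em Comment 3.} Let $E\ge\ln2$. By (\ref{jointloss}), the constant-envelope waveform and the ternary waveform of duty cycle $1/\kappa$, each of unit power and with its matched filter, both have loss $\sqrt\kappa$. The minimax design halves this loss in decibels. Eq.\ (\ref{jointloss}) also shows why a peak constraint is needed: for any $E$, the loss of every fixed pair $(W,S)$ diverges as $\kappa\to\infty$. $\Box$

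\section{Other Classes of Interference}
\label{sec:other}

We return to a given waveform and consider one smaller class and one larger class of interference. The smaller class consists of the infinitely divisible members of $\mathcal Z$. It includes Gaussian and Laplacian interference, symmetric shot noise with an exponential moment, and Case 2, but not Case 1.

\begin{theorem}
\label{th:id}
Restrict the supremum in (\ref{defloss}) to infinitely divisible $Z\in\mathcal Z$. Then, for all $E_0,E>0$ and all bounded $S$ and $W$ with $\ip WS>0$,
\begin{equation}
\label{idloss}
L(W)=\frac{\max\{\|W\|_\infty\|S\|_1,\ \|W\|_2\|S\|_2\}}{\ip WS}.
\end{equation}
The equation $c\|S\|_1=\|S_c\|_2\|S\|_2$ has a solution $c\in(0,\|S\|_\infty]$. The clipped matched filter $S_c$ is minimax, and its loss is the reciprocal of the right-hand side of (\ref{smallE}).
\end{theorem}

\noindent{\em Proof.}
By the L\'evy--Khintchine formula for exponential moments \cite[Theorem 25.17]{Sato}, there are a constant $\alpha>0$ and a symmetric measure $\nu$ such that
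\[
K(v)=\alpha v^2+\int[\cosh(vy)-1]\,\nu(\mathrm dy)=\alpha v^2+2\int\sinh^2(vy/2)\,\nu(\mathrm dy),
\]
where both sides may be infinite. Thus, on $[0,\infty)$, $\sqrt K$ is an $L^2$ norm of non-negative convex functions of $v$, and it is therefore convex. Take $S,W,V\ge0$ and scale $W$ so that the numerator of (\ref{idloss}) is $1$. Eq.\ (\ref{jensen}) with $f=\sqrt K$ and the Cauchy--Schwarz inequality give
\[
\bE K\big(\ip SV\,W\big)\le\|W\|_2^2\,\big\langle S,\sqrt{K(V)}\big\rangle^2\le\bE K(V).
\]
Applying this to $\lambda V$ yields $M_K(W)\ip SV\le M_K(V)$. Also, $\|W\|_2\ip SV\le\|V\|_2$. This proves the upper bound in (\ref{idloss}). The lower bound follows from Case 2, and from $Z=0$ with $V=S$.

Let $p=\Pr\{S\ne0\}$. If $|S|$ is constant on $\{S\ne0\}$, every $c$ solves the stated equation. Otherwise, the continuous function $\|S_c\|_2/c$ tends to $\sqrt p>\|S\|_1/\|S\|_2$ as $c\downarrow0$, and it is at most $\|S\|_1/\|S\|_2$ at $c=\|S\|_\infty$. So a solution exists. The chain (\ref{chain}) remains valid with both $R$ and $R^*$ replaced by $\|\cdot\|_2$. For a solution $c$ and $W=S_c$, it holds with equality, which proves the remaining claims. $\Box$

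\medskip
The larger class is obtained by dropping symmetry. Eq.\ (\ref{emd}) then holds with $K(v)=C^-(v)+\sigma^2v^2/2$, where $C^-(v)=C(-v)$, and (\ref{sandwich}) holds with $C^-$ in place of $C$. Symmetry is mainly a convenience when the distribution is known, but here it changes the answer.

\begin{theorem}
\label{th:asym}
Extend the supremum in (\ref{defloss}) to all zero-mean $Z$ whose CGF is finite near the origin. Let $E_0,E>0$, and let $S\ne0$ be bounded.
\begin{enumerate}
\item If $S\ge0$, then the on--off correlator $T$ is minimax, with loss $\|S\|_1/\ip TS$.
\item If $S$ takes each sign with positive probability, then every correlator has infinite loss.
\end{enumerate}
\end{theorem}

\noindent{\em Proof.}
1.~Since $K\ge0$ and $K(0)=0$, replacing a correlator by its positive part cannot increase the amplitude it needs. We may therefore restrict attention to non-negative correlators. Eq.\ (\ref{classical}), applied to $f=K$ and to $f(v)=v^2/2$, gives $L(W)\le\Lambda_\infty(W,S)/\ip WS$.

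This bound is tight. Case 2 accounts for the first term of $\Lambda_\infty$. For the second, let $Z=-z$ with probability $e^{-E}$, and let $Z=z/(e^E-1)$ otherwise. This RV has zero mean, and $zv-E\le C^-(v)\le zv$ for $v\ge0$. Hence $M_{C^-}(V)=z\|V\|_1$ for all $V\ge0$. Letting $z\to\infty$ and then maximizing over $V$ produces the term $\|W\|_1\|S\|_\infty$. Finally,
\[
\ip WS\le\|W\|_\infty\|S-S_q\|_1+q\|W\|_1\le\Lambda_\infty(W,S)\,\frac{\ip TS}{\|S\|_1},
\]
with equality for $W=T$.

2.~Reversing all signs if necessary, assume that the positive part $W_+$ is not zero. Let $Z=z(z^{-3}-\Gamma)$, where $\Gamma$ is a gamma RV with unit scale and shape $z^{-3}$. Then
\[
C^-(v)=-z^{-3}[\ln(1-zv)+zv]\quad\text{for }v<1/z,
\]
and $C^-(v)=\infty$ otherwise. As in Case 2, $D_Z(W)\ge zE\,\|W_+\|_\infty\to\infty$. On the other hand, $C^-(v)\le z^{-2}|v|$ for $v\le0$. The competitor $V=-1_{\{S<0\}}$ thus has $\ip VS>0$ and $M_{C^-}(V)\le z^{-2}$, so $A_Z(V,S)$ stays bounded as $z\to\infty$. $\Box$

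\medskip\noindent
{\em Comment 4.} Suppose that, as in \cite{MM}, the background noise is a known, non-degenerate member of $\mathcal Z$, with CGF $C_N$. Then $K=C+C_N$, and the threshold is $\theta=M_{aC_N}(W)/a$, with $a=E/E_0$. If $E_0\le E$, Lemma \ref{lem:key} applies to this term too. The lower bounds are unaffected, since the contribution of the background noise stays bounded as $z\to\infty$. Theorems \ref{th:loss}--\ref{th:joint} therefore remain valid in the range $E_0\le E$. For $E_0>E$, the same argument shows only that $L(W)$ lies between the values of (\ref{formula}) at $E$ and at $E_0$. We have not determined its exact value for general $W$ in that range. $\Box$

\end{document}
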